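# The Exact Dimension for Brunn–Minkowski Properties of Vectorial Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vectorial quadratic form is a linear combination of the inner products of $n$ vectors in $\mathbb R^d$. Barvinok showed that $k$ such forms map the unit ball of $\mathbb R^{nd}$ onto a convex set once $d$ is about $\sqrt{2k}$. We determine when they map the uniform measure on the ball to a log-concave measure. For $n\ge2$, this happens for every system of $k$ forms if and only if $d>\min(k,n)$. The image measure then satisfies the Brunn–Minkowski inequality with exponent $2/(nd)$. The threshold is the same for the sphere and for the Gaussian measure. For Hermitian forms in $n\ge 2$ vectors of $\mathbb C^m$, the exact condition is that $2m>k$ or $m\ge n$. The main step shows that a linear function of a random orthogonal matrix, with a singular matrix of coefficients, is distributed as a random multiple of a single entry.

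## 1. Introduction. Main Results

Barvinok [1] studied systems of equations which are linear in the inner products of unknown vectors $v_1,\dots,v_n\in\mathbb R^d$. For $k$ equations, he proved that the right-hand sides admitting a solution in the unit ball form a convex set whenever $(d+1)(d+2)/2>k$, however large $n$ may be. In this respect such a quadratic map resembles a linear map of a convex body.

A linear map of a convex body has a stronger property: by the Brunn–Minkowski inequality, the volume of the fiber is a log-concave function on the image. This suggests a question. *In which dimensions is the volume of the solution set of a vectorial quadratic system log-concave in the right-hand side?* In this paper we find the exact answer in terms of $n$, $k$, and $d$.

**(1.1) Quadratic Maps and Image Measures.** We identify $v=(v_1,\dots,v_n)$ with the matrix $V\in\mathbb R^{n\times d}$ whose rows are the $v_j$, and put $\|v\|^2=\sum_j\|v_j\|^2$. Real symmetric $n\times n$ matrices $Q_1,\dots,Q_k$ define *vectorial quadratic forms* and a quadratic map
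$$q_i(v)=\operatorname{Tr}(V^tQ_iV),\qquad \mathbf q=(q_1,\dots,q_k)\colon\mathbb R^{n\times d}\to\mathbb R^k .$$
We denote by $\gamma_{\mathbf q}$, $\sigma_{\mathbf q}$, and $\beta_{\mathbf q}$ the images under $\mathbf q$ of the standard Gaussian measure, the uniform probability measure on the unit sphere, and the uniform probability measure on the unit ball.

For $s>0$, a probability measure $\mu$ on $\mathbb R^k$ is *$s$-concave* if
$$\mu\big((1-\lambda)A+\lambda B\big)^s\ \ge\ (1-\lambda)\mu(A)^s+\lambda\mu(B)^s$$
for all compact sets $A,B$ of positive measure and all $0<\lambda<1$. It is *log-concave* if it satisfies the weaker inequality $\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$. For example, a linear image of the uniform measure on an $N$-dimensional convex body is $1/N$-concave.

Our main result is as follows.

**(1.2) Theorem.** *Let $n\ge2$ and $k,d\ge1$. If*
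$$d>\min(k,n),$$
*then for any $k$ vectorial quadratic forms on $\mathbb R^{n\times d}$:*

(a) *$\gamma_{\mathbf q}$ is log-concave;*

(b) *$\sigma_{\mathbf q}$ is $2/(nd-2)$-concave;*

(c) *$\beta_{\mathbf q}$ is $2/(nd)$-concave.*

*If $d\le\min(k,n)$, then there are $k$ forms for which none of the three measures is log-concave.*

The case $d>n$ is classical, because the Gram matrix of the vectors then has a log-concave density. The new case is $k<d\le n$. For $d<n$ the Gram matrix lies on a nonconvex set of measure zero. Nevertheless, all its projections of dimension less than $d$ are log-concave.

Thus the least dimension that works for all $n$ is exactly $k+1$, while about $\sqrt{2k}$ suffices for convexity of the image. The exponent in (c) cannot be increased, since the form $\|v\|^2$ gives $\beta_{\mathbf q}([0,t])=t^{nd/2}$.

The density of the image of Lebesgue measure at a point $a$ is the natural (Gelfand–Leray) volume of the set $\{v:\mathbf q(v)=a\}$. If the system contains a definite form, one dimension can be saved.

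**(1.3) Corollary.** *Let $d\ge k\ge2$. Suppose that $Q_1,\dots,Q_k$ are linearly independent and have a positive definite linear combination. Put $p=nd/2-k$. Then the image of Lebesgue measure under $\mathbf q$ has a density $F$ which is positive on an open convex cone and vanishes elsewhere. If $p>0$, then*
$$F(a+a')^{1/p}\ \ge\ F(a)^{1/p}+F(a')^{1/p}$$
*for all $a,a'$ in the cone. If $p=0$, then $F$ is constant on the cone. In both cases $F$ is log-concave.*

The Laplace transform of $F$ is a multiple of $\det(\sum z_iQ_i)^{-d/2}$, so $F$ is a *Riesz kernel* of a hyperbolic polynomial. Positivity of such kernels was studied by Scott and Sokal [18]. The closest earlier result is due to Wei [19], who proved positivity and strict log-concavity for exponents above a bound quadratic in the number of variables. That theorem also covers real exponents and polynomials which are not determinants. In our setting it requires $d$ of order $k^2$. Corollary 1.3 requires $d\ge k$, and the last part of Theorem 1.2, applied to $k-1$ forms on the sphere, shows that no smaller bound works for all $n$.

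Part (a) also has a statistical formulation.

**(1.4) Corollary.** *Let $x_1,\dots,x_d$ be independent centered Gaussian vectors in $\mathbb R^n$ with a common covariance matrix. Then any $d-1$ linear functions of the Wishart matrix $\sum_j x_jx_j^t$ have a log-concave joint distribution.*

For instance, the squared end-to-end distance and the squared radius of gyration of a standard Gaussian random walk in $\mathbb R^3$ are jointly log-concave, for any number of steps.

Finally, we turn to the setting of the Toeplitz–Hausdorff theorem. Hermitian $n\times n$ matrices $Q_i$ define forms $q_i(v)=\operatorname{Tr}(V^*Q_iV)$ on $\mathbb C^{n\times m}$, and the three measures are defined as before.

**(1.5) Theorem.** *Let $n\ge2$ and $k,m\ge1$, and put $d=2m$. If $2m>k$ or $m\ge n$, then conclusions* (a)–(c) *of Theorem 1.2 hold for any $k$ Hermitian forms of this kind on $\mathbb C^{n\times m}$. Otherwise there are $k$ such forms for which none of the three measures is log-concave.*

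Here $\sigma_{\mathbf q}$ is the joint distribution of the expectations of $k$ observables in the random density matrix $VV^*$. For $k=2$ it is known as the numerical shadow [4] or, when $m=1$, the numerical measure [7]. For $m=1$ and commuting matrices it is a projection of a simplex, and hence log-concave. For noncommuting matrices its density can be unbounded [7]. Theorem 1.5 shows that $m=2$ restores log-concavity, even for three observables.

## 2. The Idea of the Proof. Two Independent Copies

A continuous density $f$ is log-concave if $f(a+b)f(a-b)$ is always largest at $b=0$. This is a property of the difference of two independent samples, given their sum. We will see that it follows from a condition on the *one-dimensional* projections of that difference. The number $k$ enters only through the strength of the condition, so the forms can be treated one at a time.

In this section we prove this criterion and show how to pass from the Gaussian measure to the sphere. In Section 3 we verify the one-dimensional condition by repeatedly halving the rank of a matrix. The proofs are completed in Section 4.

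**(2.1) Known Facts About Concave Measures.** Call a probability measure on $\mathbb R^k$ *nondegenerate* if no affine hyperplane contains its support.

(2.1.1) A nondegenerate measure is log-concave if and only if it has a log-concave density. For $p\ge0$, it is $1/(k+p)$-concave if and only if it has a density $f$ which vanishes outside a convex set on which $f^{1/p}$ is concave. For $p=0$ this means that $f$ is constant on the set [3].

(2.1.2) Affine maps preserve $s$-concavity and log-concavity. Weak limits of log-concave measures are log-concave [2].

(2.1.3) A log-concave probability density with covariance matrix $\Sigma$ is at most $C_k(\det\Sigma)^{-1/2}$, where $C_k$ depends only on $k$ [13, Section 5].

(2.1.4) A log-concave density is positive and continuous in the interior of its support. If measures with log-concave densities converge weakly to a measure with a log-concave density, then the densities converge at every interior point of the support of the limit [17].

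The following notion goes back to Schoenberg [16].

**(2.2) Definition.** A real random variable $t$ is *$N$-spherical* if the function
$$\xi\mapsto\mathbf E\cos(\|\xi\|\,t)$$
is positive definite on $\mathbb R^N$.

The basic example is a multiple of one coordinate of a uniform point on the unit sphere of $\mathbb R^N$. Mixtures of $N$-spherical distributions are $N$-spherical. An $N$-spherical variable is $N'$-spherical for all $N'\le N$.

The next lemma combines two familiar devices. One is the passage to the sum and difference of two copies, as in [12]. The other is Fourier inversion in polar coordinates, as in [11].

**(2.3) Lemma.** *Let $Y,Y'$ be independent identically distributed vectors in $\mathbb R^k$. Suppose that $(Y+Y',\,Y-Y')$ is distributed as $(S(X),\,D(X,g))$, where $X$ and $g$ are independent random elements. Suppose that $\langle\theta,D(x,g)\rangle$ is $(k+2)$-spherical for every fixed $x$ and every $\theta\in\mathbb R^k$. Then the distribution of $Y$ is log-concave.*

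*Proof.* Fix $\varepsilon>0$ and let $f$ be the convolution of the distribution of $Y$ with the centered Gaussian density of covariance $\varepsilon^2I$. Then $f$ is smooth and positive. By (2.1.2) it is enough to prove that $f$ is log-concave.

Below, $c_1,c_2,c_3$ are positive constants. The parallelogram identity and the Fourier representation of the Gaussian give
$$\begin{aligned}f(a+sb)f(a-sb)&=c_1\,\mathbf E\,e^{-\|2a-S\|^2/4\varepsilon^2}\,e^{-\|2sb-D\|^2/4\varepsilon^2}\\&=c_2\,\mathbf E\,e^{-\|2a-S\|^2/4\varepsilon^2}\int_{\mathbb R^k}e^{-\varepsilon^2\|\xi\|^2}\cos\langle\xi,2sb-D\rangle\,d\xi .\end{aligned}$$
Differentiating twice at $s=0$, we obtain
$$f(a)^2\,\partial_b^2\log f(a)=-2c_2\,\mathbf E\big[e^{-\|2a-S(X)\|^2/4\varepsilon^2}\,I(X)\big],$$
where, in polar coordinates,
$$I(x)=\int_{\|\theta\|=1}\langle\theta,b\rangle^2\int_0^\infty r^{k+1}e^{-\varepsilon^2r^2}\varphi_{x,\theta}(r)\,dr\,d\theta,\qquad \varphi_{x,\theta}(r)=\mathbf E\cos\big(r\langle\theta,D(x,g)\rangle\big).$$
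The inner integral equals
$$c_3\int_{\mathbb R^{k+2}}e^{-\varepsilon^2\|\zeta\|^2}\varphi_{x,\theta}(\|\zeta\|)\,d\zeta .$$
By hypothesis and Bochner's theorem, $\varphi_{x,\theta}(\|\zeta\|)$ is the characteristic function of a random vector $\eta\in\mathbb R^{k+2}$. The last integral is therefore a positive multiple of $\mathbf E\,e^{-\|\eta\|^2/4\varepsilon^2}$. Hence $I(x)\ge0$ and $\partial_b^2\log f(a)\le0$. □

One could pass to the sphere by conditioning on the additional form $\|v\|^2$, but this would cost one dimension. The following lemma avoids the loss and also produces the exponent.

**(2.4) Lemma.** *Let $q_1,\dots,q_k$ be quadratic forms on $\mathbb R^N$ such that $q_1,\dots,q_k,\|v\|^2$ are linearly independent, and suppose that*
$$p=N/2-k-1\ge1.$$
*Let $G$ be a standard Gaussian vector in $\mathbb R^N$. If $\mathbf q(G)-\|G\|^2a$ has a log-concave distribution for every $a\in\mathbb R^k$, then $\sigma_{\mathbf q}$ is $1/(k+p)$-concave.*

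*Proof.* Put $T=\|G\|^2/2$ and $X=\mathbf q(G/\|G\|)$. These variables are independent, $X$ has distribution $\sigma_{\mathbf q}$, and $T$ has density $t^{N/2-1}e^{-t}/\Gamma(N/2)$. Let $K$ be the convex hull of the support of $X$. By linear independence, $K$ has nonempty interior and each vector
$$Y_a=T\cdot(X-a)$$
is nondegenerate. By hypothesis, $Y_a$ has a log-concave density $\rho_a$.

First we establish the regularity of $\sigma_{\mathbf q}$. The covariance matrix of $Y_a$ is nonsingular and continuous in $a$. By (2.1.3), the functions $\rho_a$, $a\in K$, are uniformly bounded. Since
$$\mathbf P(T\le1)\,\mathbf P(\|X-a\|\le\varepsilon)\le\mathbf P(\|Y_a\|\le\varepsilon)\le C\varepsilon^k\qquad(a\in K),$$
the vector $X$ has a bounded density $f$. For almost every $y$,

(2.4.1)
$$\Gamma(N/2)\,\rho_a(y)=\int_0^\infty t^pe^{-t}f(a+y/t)\,dt .$$

The support of $Y_a$ is convex and contains the support of $X-a$. So it contains a neighborhood of $0$ when $a\in\operatorname{int}K$. By (2.1.4), the function $a\mapsto\rho_a(0)$ is positive and continuous on $\operatorname{int}K$.

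If $a\in\operatorname{int}K$ is a Lebesgue point of $f$, we average (2.4.1) over small balls around $y=0$. Dominated convergence gives
$$\Gamma(N/2)\rho_a(0)=\Gamma(p+1)f(a).$$
We may therefore take $f$ positive and continuous on $\operatorname{int}K$, and zero elsewhere. A ray from an interior point meets $\partial K$ only once, so for $a\in\operatorname{int}K$ the right-hand side of (2.4.1) is continuous in $y$. For these $a$, formula (2.4.1) thus holds for all $y$ near $0$.

Suppose now that $f^{1/p}$ is not concave on $\operatorname{int}K$. On some segment, parametrized by $x\in[0,1]$, the difference between $f^{1/p}$ and its chord takes a negative value. This remains true after we add $\varepsilon x(1-x)$ with a small $\varepsilon>0$. The resulting function has an interior minimum, and at that point a strictly convex parabola touches $f^{1/p}$ from below.

Consequently, there are $a\in\operatorname{int}K$, $b\in\mathbb R^k$, $l\in\mathbb R$, and $\varepsilon'>0$ such that
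$$u(x):=\frac{f(a+xb)}{f(a)}\ge(1+lx+\varepsilon'x^2)^p$$
for $x$ near $0$. Hence, for some $\delta>0$ and some $\kappa>p(p-1)l^2/2$,
$$u(x)\ge1+plx+\kappa x^2\qquad(|x|\le\delta).$$
For $|x|>\delta$ we have $u(x)\ge0\ge1+plx-C'|x|$, where $C'=1/\delta+p|l|$.

Substituting these bounds into (2.4.1), we get for small $s\neq0$
$$\frac{\rho_a(sb)}{\rho_a(0)}\ge1+ls+w(s)s^2,$$
where
$$w(s)=\frac1{\Gamma(p+1)}\left(\kappa\int_{|s|/\delta}^\infty t^{p-2}e^{-t}\,dt-\frac{C'|s|^{p-1}}{p\,\delta^p}\right).$$
As $s\to0$, the even function $w(s)$ tends to $\kappa/(p(p-1))>l^2/2$ if $p>1$, and to $+\infty$ if $p=1$. Therefore
$$\frac{\rho_a(sb)\,\rho_a(-sb)}{\rho_a(0)^2}\ge\big(1+w(s)s^2\big)^2-l^2s^2>1$$
for small $s\ne0$. This contradicts the log-concavity of $\rho_a$. So $f^{1/p}$ is concave, and (2.1.1) applies. □

## 3. Linear Functions of Random Matrices

For matrices of the same size we write $\langle M,U\rangle=\operatorname{Re}\operatorname{Tr}(M^*U)$. A random element of a compact group always has the Haar distribution. If $U$ is a random orthogonal or unitary matrix, then the distribution of $\langle M,U\rangle$ depends only on the singular values of $M$. In the orthogonal case, $M$ is understood to be real.

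The next lemma is the key step. It rests on the fact that the two off-diagonal blocks of $U$ have the same singular values.

**(3.1) Lemma.** *Let $U$ be a random element of $O(N)$, let $2h\le N$, and let $U_{12}$ be the upper right $h\times(N-h)$ block of $U$. Let $\Lambda_1,\Lambda_2$ be nonnegative diagonal $h\times h$ matrices. Suppose that the singular values of the $N\times N$ matrix $M$ are the diagonal entries of $\Lambda_1$ and $\Lambda_2$, together with $N-2h$ zeros. Then $\langle M,U\rangle$ is distributed as $\langle L,U_{12}\rangle$, where*
$$L=(\Lambda_1\ \ 0)+A\,(\Lambda_2\ \ 0)\,B$$
*and $A\in O(h)$, $B\in O(N-h)$ are random and independent of each other and of $U$. The same holds with unitary groups in place of orthogonal groups.*

*Proof.* We use blocks of sizes $h$ and $N-h$. We may assume that the diagonal blocks of $M$ vanish, that $M_{12}=(\Lambda_1\ \ 0)$, and that $M_{21}^*=(\Lambda_2\ \ 0)$. Then
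$$\langle M,U\rangle=\langle(\Lambda_1\ \ 0),U_{12}\rangle+\langle(\Lambda_2\ \ 0),U_{21}^*\rangle .$$
Since
$$U_{12}U_{12}^*=I-U_{11}U_{11}^*,\qquad U_{21}^*U_{21}=I-U_{11}^*U_{11},$$
the $h\times(N-h)$ matrices $U_{12}$ and $U_{21}^*$ have the same singular values.

Replacing $U$ by $\operatorname{diag}(I,B)\cdot U\cdot\operatorname{diag}(A,I)$ preserves its distribution. This operation fixes $U_{12}$ and replaces $U_{21}^*$ by $A^*U_{21}^*B^*$. For fixed $U$, the latter matrix is distributed as $A^*U_{12}B^*$, by the singular value decomposition.

Thus the pair $(U_{12},U_{21}^*)$ is distributed as $(U_{12},A^*U_{12}B^*)$. Substituting this pair into the formula for $\langle M,U\rangle$ gives $\langle L,U_{12}\rangle$. □

**(3.2) Proposition.** *Let $U$ be a random element of $O(N)$ and let $M$ be a singular real $N\times N$ matrix. Then the distribution of $\langle M,U\rangle$ is a mixture of the distributions of multiples of one entry of $U$. In particular, it is $N$-spherical.*

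*Proof.* We use induction on $j=\operatorname{rank}M$. For $j\le1$ the claim follows from the invariance of $U$, whose first column is uniform on the sphere.

For $2\le j\le N-1$ put $h=\lceil j/2\rceil$. Then $h<j$ and $2h\le N$. By Lemma 3.1, conditioned on $A$ and $B$, the distribution is a mixture of the distributions of variables $\langle M',U\rangle$ with $\operatorname{rank}M'\le h$. The induction hypothesis applies to each of them. □

The assumption on $M$ cannot simply be dropped. A symmetric $3$-spherical variable is a mixture of uniform distributions on centered intervals, whereas the density of the trace on $O(3)$ is unbounded near $\pm1$.

In Section 4 we will meet the symmetric unitary matrix $\Omega=gg^t$, where $g$ is a random element of $U(d)$. Its linear functions are distributed like those of an orthogonal matrix of size $d+1$. This identity compares two known integral representations of a Bessel function of matrix argument (see [5] and [10]). We derive it from Hua's Cauchy formula [9, Chapter IV]: if $\phi$ is an entire function of a complex symmetric $d\times d$ matrix and $P$ is such a matrix of operator norm less than $1$, then
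$$\mathbf E\big[\det(I-P\Omega)^{-(d+1)/2}\,\phi(\overline\Omega)\big]=\phi(P).$$

**(3.3) Lemma.** *Let $U_0$ be the upper left $d\times d$ block of a random element of $O(d+1)$, and let $\Lambda$ be a nonnegative diagonal $d\times d$ matrix. Then $\operatorname{Re}\operatorname{Tr}(\Lambda\Omega)$ and $\operatorname{Tr}(\Lambda U_0)$ have the same distribution.*

*Proof.* For real positive definite $d\times d$ matrices $W$ put
$$\varphi(W)=\mathbf E\,e^{\operatorname{Tr}W\Omega+\operatorname{Tr}\overline\Omega},\qquad \psi(W)=\mathbf E\,e^{2\operatorname{Tr}W^{1/2}U_0}.$$
We compare their Laplace transforms. For complex symmetric $Z$ with positive definite real part we have
$$\Gamma_Z:=\int_{W>0}e^{-\operatorname{Tr}ZW}\,dW=c_d\,(\det Z)^{-(d+1)/2},$$
with the holomorphic branch that is positive for real $Z$ (see [14, Section 2.1]).

Let $Z$ be real, with $Z-I$ positive definite. Since $|\operatorname{Tr}W\Omega|\le\operatorname{Tr}W$, we may use Fubini's theorem, and Hua's formula gives
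$$\int_{W>0}e^{-\operatorname{Tr}ZW}\varphi(W)\,dW=\Gamma_Z\,\mathbf E\big[\det(I-Z^{-1}\Omega)^{-(d+1)/2}e^{\operatorname{Tr}\overline\Omega}\big]=\Gamma_Z\,e^{\operatorname{Tr}Z^{-1}}.$$

Next, let $V$ be a real $d\times(d+1)$ Gaussian matrix with density proportional to $e^{-\operatorname{Tr}ZVV^t}$. Then $W=VV^t$ has density $e^{-\operatorname{Tr}ZW}/\Gamma_Z$. The matrix $W^{-1/2}V$ is independent of $W$ and is distributed as the first $d$ rows of a random element of $O(d+1)$ [14, Section 2.1]. Therefore
$$\int_{W>0}e^{-\operatorname{Tr}ZW}\psi(W)\,dW=\Gamma_Z\,\mathbf E\,e^{2(V_{11}+\dots+V_{dd})}=\Gamma_Z\,e^{\operatorname{Tr}Z^{-1}}.$$
The last equality holds because the $V_{jj}$ are independent centered Gaussian variables with variances $(Z^{-1})_{jj}/2$. Both $\varphi$ and $\psi$ are continuous, so uniqueness of the Laplace transform gives $\varphi=\psi$.

Now consider
$$\Phi(P_1,P_2)=\mathbf E\,e^{\operatorname{Tr}P_1\Omega+\operatorname{Tr}P_2\overline\Omega}.$$
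We have $\overline\Omega=\Omega^{-1}$, and $A\Omega A^t$ is distributed as $\Omega$ for every unitary $A$. Hence
$$\Phi\big(A^tP_1A,\ A^{-1}P_2(A^{-1})^t\big)=\Phi(P_1,P_2)$$
for unitary $A$. The left-hand side is holomorphic in $A$, so the identity holds on $GL(d,\mathbb C)$.

For nonsingular $\Lambda$ we take $A=\Lambda^{1/2}$ and obtain
$$\mathbf E\,e^{2\operatorname{Re}\operatorname{Tr}\Lambda\Omega}=\Phi(\Lambda,\Lambda)=\Phi(\Lambda^2,I)=\varphi(\Lambda^2)=\psi(\Lambda^2)=\mathbf E\,e^{2\operatorname{Tr}\Lambda U_0}.$$
By continuity the two outer expressions agree for singular $\Lambda$ too. Replacing $\Lambda$ by $r\Lambda$, $r>0$, we see that the two bounded variables have the same moments. □

**(3.4) Corollary.** *For every complex symmetric $d\times d$ matrix $M$, the variable $\operatorname{Re}\operatorname{Tr}(M\Omega)$ is $(d+1)$-spherical.*

*Proof.* By the Takagi factorization, $M=A^t\Lambda A$ with $A$ unitary and $\Lambda$ nonnegative diagonal. So we may assume that $M=\Lambda$. We apply Lemma 3.3, and then Proposition 3.2 to the singular matrix $\operatorname{diag}(\Lambda,0)$ of size $d+1$. □

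The last result of this section is needed only for Theorem 1.5. Let $R=\operatorname{diag}(I_m,-I_m)$. We realize the compact symplectic group $Sp(m)$ in $U(2m)$ so that the matrices $i\operatorname{diag}(y,-y)$, $y\in\mathbb R^m$, form a Cartan subalgebra. The proof continues the identity of Lemma 3.1 to a noninteger dimension. The idea of such a continuation is taken from Rösler's Bessel convolutions on matrix cones [15].

**(3.5) Proposition.** *Let $g$ be a random element of $Sp(m)$. For every Hermitian $2m\times2m$ matrix $M$, the variable $\operatorname{Tr}(MgRg^*)$ is $(2m+1)$-spherical.*

*Proof.* For a partition $\tau$, let $s_\tau$ be the Schur polynomial, let $H_\tau$ be the product of the hook lengths, and put $[b]_\tau=\prod_{(i,j)\in\tau}(b+j-i)$. For $b>l-1$ define
$$\Psi_b(x_1,\dots,x_l)=\sum_\tau\frac{s_\tau(x)}{H_\tau\,[b]_\tau},$$
where $\tau$ has at most $l$ rows. Zero variables may be omitted, and a Hermitian matrix as the argument stands for its eigenvalues. In one variable,
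$$\Psi_{1/2}(z^2)=\cosh 2z,\qquad \Psi_{3/2}(z^2)=\frac{\sinh2z}{2z},\qquad \Psi_{N/2}(z^2)=\mathbf E\,e^{2z\omega_1},$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^N$.

Recall that $s_\tau(1^l)=[l]_\tau/H_\tau$ and $e^{\operatorname{Tr}P}=\sum_\tau s_\tau(P)/H_\tau$. For an integer $b$, a random $U\in U(b)$, and any $b\times b$ matrix $P$, Schur orthogonality gives

(3.5.1)
$$\mathbf E\,e^{2\langle P,U\rangle}=\Psi_b(PP^*).$$

Also, if $\Delta$ denotes the Vandermonde product, the Cauchy–Binet formula gives

(3.5.2)
$$\frac{\det\big(\Psi_c(\lambda_i^2y_j^2)\big)_{i,j\le l}}{\Delta(\lambda^2)\Delta(y^2)}=\mathrm{const}\cdot\sum_\tau\frac{s_\tau(\lambda^2)\,s_\tau(y^2)}{[l]_\tau\,[c+l-1]_\tau}.$$

At $y=(1,\dots,1)$ the sum equals $\Psi_{c+l-1}(\lambda^2)$.

We now use Harish-Chandra's formula [8] for the groups $Sp(l)$ and $O(2l)$. Let $\lambda,y\in\mathbb R^l$ be elements of the standard Cartan subalgebra, and normalize the invariant inner product to be $\sum\lambda_jy_j$ there. The formula states that $\mathbf E\,e^{2\langle\lambda,\operatorname{Ad}_gy\rangle}$ is a constant multiple of the left-hand side of (3.5.2), with $c=3/2$ for $Sp(l)$ and $c=1/2$ for $O(2l)$.

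Take $y=(1,\dots,1)$. For both $Sp(m)$ and $O(2m+2)$, the variable $t=\langle\lambda,\operatorname{Ad}_gy\rangle$ then satisfies
$$\mathbf E\,e^{2rt}=\Psi_{m+1/2}(r^2\lambda^2).$$
Denote its distribution by $\nu_\lambda$, and call the number of nonzero entries of $\lambda$ its *length*. The variable in the proposition is a linear function of $\operatorname{Ad}_g(iR)$, so it has distribution $\nu_\lambda$ for some $\lambda$ of length at most $m$. If the length is at most $1$, then $\nu_\lambda$ is $(2m+1)$-spherical by the one-variable formula. We reduce the length in two stages.

For the first stage we use $O(2m+2)$. Then $\nu_\lambda$ is the distribution of a linear function $\langle P,J\rangle$, where $P$ is skew-symmetric of rank twice the length of $\lambda$, and $J=\operatorname{Ad}_gy$ is both skew-symmetric and orthogonal. Since $2\lfloor(m+1)/2\rfloor\ge m$, we may take $P=\operatorname{diag}(P_1,P_2)$ with two skew-symmetric blocks of size $m+1$.

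The diagonal blocks $J_{11},J_{22}$ are skew-symmetric, and
$$J_{11}J_{11}^t=I-J_{12}J_{12}^t,\qquad J_{22}^tJ_{22}=I-J_{12}^tJ_{12}.$$
So they have equal singular values and are orthogonally conjugate. Conjugating $J$ by $\operatorname{diag}(I,A)$, with an independent random $A\in O(m+1)$, we see that $(J_{11},J_{22})$ is distributed as $(J_{11},AJ_{11}A^t)$. Therefore $\langle P,J\rangle$ is distributed as $\langle P_1+A^tP_2A,\,J_{11}\rangle$. A skew-symmetric matrix of size $m+1$ has rank at most $2\lceil m/2\rceil$. Thus $\nu_\lambda$ is a mixture of distributions $\nu_{\lambda'}$ of length at most $\lceil m/2\rceil$.

For the second stage, let $\lambda$ have length $j$ with $2\le j\le\lceil m/2\rceil$, and put $h=\lceil j/2\rceil<j$. Then $m\ge3$ and
$$3h\le3\lceil m/4\rceil\le m+1 .$$
Distribute the absolute values of the nonzero entries of $\lambda$ between two diagonal $h\times h$ matrices $\Lambda_1,\Lambda_2$. For an integer $b\ge3h$, Lemma 3.1 for $U(b)$ and (3.5.1) give

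(3.5.3)
$$\Psi_b(r^2\lambda^2)=\mathbf E\,\Psi_b(r^2W),$$

where
$$W=LL^*=(\Lambda_1+A\Lambda_2C)(\Lambda_1+A\Lambda_2C)^*+A\Lambda_2(I-CC^*)\Lambda_2A^* .$$
Here $A\in U(h)$ is random, and $C$ is the $h\times h$ corner of an independent random element of $U(b-h)$. The matrix $C$ has density proportional to $\det(I-CC^*)^{b-3h}$ on the set of contractions [6, Section 3.8]. This density defines a probability measure for every real $b>3h-1$, and $W$ remains positive semidefinite.

The distribution of $C$ is invariant under left and right unitary multiplication. So the expectation of a polynomial in $C,\overline C$ equals the expectation of a symmetric polynomial in the eigenvalues of $CC^*$. These eigenvalues have density proportional to
$$\Delta(x)^2\prod_{i=1}^h(1-x_i)^{b-3h}\qquad\text{on }[0,1]^h.$$
Expanding into beta integrals shows that the expectation is a rational function of $b$.

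Thus the coefficient of each power of $r$, on either side of (3.5.3), is rational in $b$. The coefficients agree for all large integers $b$, and hence for all real $b>3h-1$. In particular they agree for $b=m+1/2$.

Comparing moments, we conclude that $\nu_\lambda$ is a mixture of the distributions $\nu_{\lambda'}$, where $\lambda'$ consists of the $h$ eigenvalues of $W^{1/2}$. Induction on the length completes the proof. □

## 4. Proofs and Final Remarks

*Proof of Theorems 1.2 and 1.5.* We treat both theorems together, with $d=2m$ in the Hermitian case.

*The classical range.* Suppose that $d>n$ in the real case, or $m\ge n$ in the Hermitian case. The map $V\mapsto W=VV^*$ takes Lebesgue measure to a measure on the positive definite cone with density proportional to $(\det W)^{(d-n-1)/2}$ or $(\det W)^{m-n}$, respectively [10].

In both cases the degree of this density and the dimension of the cone add up to $nd/2$. The function $(\det W)^{1/n}$ is concave. By (2.1.1), the distribution of $W$ therefore satisfies (a), (b), and (c): we multiply the density by $e^{-\operatorname{Tr}W/2}$, restrict it to $\operatorname{Tr}W=1$, or restrict it to $\operatorname{Tr}W\le1$. Since $\mathbf q$ is linear in $W$, the conclusions follow from (2.1.2).

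From now on we assume that we are outside this range.

*Part* (a) *for $d\ge k+1$.* Let $V,V'$ be independent standard Gaussian matrices, and put $Y=\mathbf q(V)$ and $Y'=\mathbf q(V')$.

In the real case, put $X=V+iV'\in\mathbb C^{n\times d}$. Then
$$Y_j+Y_j'=\operatorname{Tr}(X^*Q_jX),\qquad Y_j-Y_j'=\operatorname{Re}\operatorname{Tr}(X^tQ_jX).$$
For an independent random $g\in U(d)$, the matrix $Xg$ is distributed as $X$. So $(Y+Y',Y-Y')$ is distributed as $(S,D)$, where
$$S_j(X)=\operatorname{Tr}(X^*Q_jX),\qquad D_j(X,g)=\operatorname{Re}\operatorname{Tr}(X^tQ_jX\,gg^t).$$
For fixed $X$, every linear combination of the $D_j$ is $(d+1)$-spherical by Corollary 3.4.

In the Hermitian case, put $X=(V\ \ V')\in\mathbb C^{n\times2m}$ and replace it by $Xg$ with an independent random $g\in Sp(m)$. This gives
$$S_j(X)=\operatorname{Tr}(X^*Q_jX),\qquad D_j(X,g)=\operatorname{Tr}(X^*Q_jX\,gRg^*).$$
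For fixed $X$, every linear combination of the $D_j$ is $(d+1)$-spherical by Proposition 3.5.

Since $d+1\ge k+2$, Lemma 2.3 proves (a) in both cases.

*Parts* (b) *and* (c) *for $d\ge k+1$.* We prove (c) in the stronger form that the joint distribution of $(\|v\|^2,\mathbf q(v))$ is $2/(nd)$-concave. By (2.1.2) we may then discard forms until $q_1,\dots,q_k,\|v\|^2$ are linearly independent. If no form remains, both claims are immediate. Otherwise put $p=nd/2-k-1$.

If $n=2$, then outside the classical range we have $d=2$, $k=1$, and $p=0$. After diagonalizing $Q_1$, the form $q_1$ becomes an affine function of $\|v_1\|^2$ on the unit sphere of $\mathbb R^4$. So it is uniformly distributed on an interval, which proves (b).

If $n\ge3$, then $p\ge nd/2-d\ge1$. Part (a) applies to the matrices $Q_j-a_jI$ for every $a\in\mathbb R^k$, so Lemma 2.4 proves (b).

Let $f$ be the density of $\sigma_{\mathbf q}$. In polar coordinates, the image of Lebesgue measure under $v\mapsto(t,y)=(\|v\|^2,\mathbf q(v))$ has density proportional to

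(4.1)
$$t^pf(y/t),\qquad t>0.$$

For $p>0$, the function $t\,f(y/t)^{1/p}$ is concave on the cone over the support of $f$. For $p=0$, the density is constant on this cone. Restricting to $t\le1$ and using (2.1.1), we get a measure which is $1/(k+1+p)$-concave. As $k+1+p=nd/2$, this proves (c).

*Sharpness.* In the real case, let $d\le\min(k,n)$ and take as the first $d$ forms
$$\langle v_1,v_1\rangle,\ \langle v_1,v_2\rangle,\ \dots,\ \langle v_1,v_d\rangle .$$
In the Hermitian case, let $2m\le k$ and $m<n$. As the first $d=2m$ forms take $\|v_1\|^2$, the real and imaginary parts of the Hermitian products of $v_1$ with $v_2,\dots,v_m$, and the real part of its product with $v_{m+1}$. The other forms are arbitrary.

Let $\mu$ be the joint distribution of these $d$ forms under any of the three measures. The forms are linearly independent and vanish when $v_1=0$. Since $n\ge2$, no nontrivial combination of them is constant on the sphere, so $\mu$ is nondegenerate.

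The event $\{\|v_1\|\le\varepsilon,\ \|v\|\le1\}$ has probability at least $c\,\varepsilon^d$ for small $\varepsilon$, with $c>0$. Its image lies in the box
$$[0,\varepsilon^2]\times[-\varepsilon,\varepsilon]^{d-1},$$
whose volume is $2^{d-1}\varepsilon^{d+1}$. So $\mu$ has no bounded density, and by (2.1.1) and (2.1.3) it is not log-concave. By (2.1.2), neither is the distribution of all $k$ forms. □

*Proof of Corollary 1.3.* After a linear change of coordinates in $\mathbb R^k$, we may assume that $Q_k$ is positive definite. After the substitution $V\mapsto Q_k^{-1/2}V$, we may assume that $q_k=\|v\|^2$. Linear independence forces $n\ge2$.

Since $d>k-1$, Theorem 1.2(b) applies to the remaining $k-1$ forms. By (2.1.1), their distribution on the sphere has a density $f$ such that $f^{1/p}$ is concave on a convex set, where $p=nd/2-k$. If $p=0$, then $f$ is constant there. The density $F$ is given by (4.1). For $p>0$, the function $F^{1/p}$ is thus concave and homogeneous of degree $1$ on a convex cone, which gives the inequality. □

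*Proof of Corollary 1.4.* If $\Sigma$ is the covariance matrix, then the Wishart matrix is distributed as $\Sigma^{1/2}VV^t\Sigma^{1/2}$, where $V$ is a standard Gaussian $n\times d$ matrix. Its linear functions are vectorial quadratic forms in $V$. We apply Theorem 1.2(a), adding an unused row if $n=1$. □

**(4.2) Example. Rigidity Maps.** The rigidity map of a graph lists the squared lengths of its $k$ edges. By [1], it takes the ball onto a convex set once $(d+1)(d+2)/2>k$. Even for these maps, log-concavity can require a dimension linear in $k$.

Consider the graph on the vertices $0,1,\dots,n-1$ whose edges are all the pairs containing $0$ or $1$. It has $k=2n-3$ edges. The forms $\langle v_1-v_0,\,v_j-v_0\rangle$, $1\le j\le n-1$, are linear combinations of the squared edge lengths. We apply the sharpness argument to the first $d$ of them and to the event $\|v_1-v_0\|\le\varepsilon$. It shows that the image of the uniform measure on the ball is not log-concave for $d\le n-1=(k+1)/2$.

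A connected graph has $n\le k+1$, so for its rigidity map the positive part of Theorem 1.2 adds little to the classical range. The gain is greatest for systems in which a few equations involve many vectors.

**(4.3) Other Exponents and Other Polynomials.** For a polynomial $\det(\sum z_iQ_i)$ in $k\ge2$ variables as in Corollary 1.3, we have shown that the Riesz kernel is log-concave at the exponents $k/2,\ (k+1)/2,\ (k+2)/2,\dots$. The proof uses both the determinantal representation and the integrality of $d$. It does not decide whether the same holds for all real exponents at least $k/2$, or for all the hyperbolic polynomials considered in [19].
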